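# Superquadratic method without Aubin continuity: complex zeros of multiplicity up to eighteen

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the second-degree Taylor method for generalized equations in the case of one holomorphic equation $f(x)=y$, each iterate being a nearest root of the model. Near a zero of $f$ of multiplicity $m\ge2$, the usual Aubin continuity assumption fails. We prove that, for every $m$, the method still converges from all nearby starting points $x_0$ with $|y|\le 2|f(x_0)|$. The constant $2$ can be made arbitrarily large, with a neighborhood depending on it, if and only if $m\le18$. This rests on a global theorem: the method solves $z^m=1$ from every nonzero starting point if and only if $m\le18$. We also show that it solves every complex cubic equation from every point at which the first step exists, and that this is false in each higher degree.

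**AMS (MOS) Subject Classification Codes:** 65H05, 49J53, 37F10

**Key Words:** Generalized equations, superquadratic method, Cauchy's method, Aubin continuity, multiple zero, attraction region, global convergence.

## 1. Introduction

Let $f$ be a twice differentiable map between Banach spaces $X$ and $Y$, and let $G$ be a set-valued map with closed graph. The generalized equation with parameter $y$,

$$y\in f(x)+G(x),\tag{1.1}$$

can be treated by the iteration

$$y\in A(x_{k+1},x_k)+G(x_{k+1}),\tag{1.2}$$

where

$$A(u,x)=f(x)+\nabla f(x)(u-x)+\tfrac12\nabla^2f(x)(u-x)^2.\tag{1.3}$$

Let $x^*$ solve (1.1) for $y=0$. Geoffroy, Hilout and Piétrus [5] obtained cubic convergence to $x^*$ when $\nabla^2f$ is Lipschitz. This assumption was weakened to a Hölder condition in [7], to a center-Hölder condition in [1], and to $\omega$-conditions by Argyros and Hilout [2]. A Halley-type variant is studied in [14].

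All these results require the Aubin continuity of $[A(\cdot,x^*)+G(\cdot)]^{-1}$, or the equivalent metric regularity. In [6], this property is tied to the existence of an attraction region independent of $y$. Degenerate solutions are usually handled by modifying the step, as in the proximal methods of [10].

We ask whether the unmodified method keeps such an attraction region when Aubin continuity is lost, and how degenerate the solution may be. We answer this for $X=Y=\mathbb C$, $G=\{0\}$ and $f$ holomorphic, with the selection

$$x_{k+1}\ \text{is a solution of }A(\cdot,x_k)=y\ \text{nearest to }x_k.\tag{1.4}$$

Here degeneracy is measured by the multiplicity $m$ of the zero $x^*$, and Aubin continuity holds only for $m=1$.

One restriction is unavoidable. If $m\ge3$ and $y\ne0$ is fixed, the first step tends to infinity as $x_0\to x^*$. We therefore consider starting points with

$$|y|\le K\,|f(x_0)|.\tag{1.5}$$

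This removes a hole around $x^*$ whose radius is about $K^{-1/m}$ times the distance from $x^*$ to the perturbed solutions. We show that $K=2$ is admissible for every multiplicity, and that all $K$ are admissible exactly when $m\le18$.

Newton's method behaves differently. For $z^m=1$ with $m\ge2$, infinity is a repelling fixed point of the Newton map, so its Julia set is unbounded [13]. By scaling, no $K>0$ is admissible for Newton's method and $f(x)=x^m$.

The scalar iteration (1.4) is known as Cauchy's method [3], Euler's method, or Halley's irrational method. Its convergence on real intervals is discussed by Melman [12]. The closest work we know is that of Kneisl [9], who explored its complex dynamics largely by computer, and who found cubics with attracting cycles for two rational third-order methods. We know of no earlier proof of convergence of (1.4) for all cubics, nor of the threshold $18$.

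For rational root-finding iterations, see McMullen [11]. Laguerre's iteration, which also selects a square root, was studied on $z^m=1$ by Curry and Fiedler [4]. Its convergence on cubics is, to our recollection, due to Kahan [8].

Section 2 contains three lemmas and the coordinates used for $z^m=1$. Section 3 states and proves the convergence theorems.

## 2. Background material and assumptions

A point $x_{k+1}$ satisfying (1.4) is called a *successor* of $x_k$. An *orbit* is a sequence of successors, with ties broken arbitrarily. We say that the method *converges from* $x_0$ if every orbit from $x_0$ continues indefinitely and converges to a solution.

**Lemma 1.** *Let polynomials $Q_n$ of degree at most two converge coefficientwise to a nonconstant polynomial $Q$. For large $n$, $Q_n$ has a root $s_n$ of least modulus. The sequence $(s_n)$ is bounded, and its limit points are roots of $Q$ of least modulus.*

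*Proof.* By Hurwitz's theorem, each root of $Q$ is a limit of roots of $Q_n$. Conversely, each limit point of roots of $Q_n$ is a root of $Q$. ⊠

**Lemma 2.** *Let $g$ be holomorphic on a disc $U$ centered at a simple zero. There is a smaller concentric disc $U'$ with the following property. For every holomorphic $\tilde g$ sufficiently close to $g$ uniformly on $U$, all orbits for $\tilde g=0$ that start in $U'$ stay in $U$ and converge cubically to a zero of $\tilde g$.*

*Proof.* Near the center, $|\tilde g'|$ is bounded below and $|\tilde g'''|$ is bounded above, uniformly in $\tilde g$. If $\tilde g(x)\neq0$, the reciprocals of the two possible steps add up to $-\tilde g'(x)/\tilde g(x)$, where a missing root counts as infinite. So the shorter step $h$ satisfies $|h|\le2|\tilde g(x)/\tilde g'(x)|$. Taylor's formula then gives $|\tilde g(x+h)|\le C|\tilde g(x)|^3$. The claim follows by induction. ⊠

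We now describe one step $z\mapsto z_+$ for the equation $z^m=1$, with $m\ge3$ and $z\ne0$. Put

$$w=z^{-m},\qquad \lambda=\frac{z_+}{z},\qquad c=\frac{m-2}{m-1},\qquad b=\sqrt{m(m-2)}.$$

The model equation is $P(\lambda)=w$, where

$$P(\lambda)=1+m(\lambda-1)+\binom m2(\lambda-1)^2=\binom m2(\lambda-c)^2+\frac c2 .$$

Its two roots are symmetric about $c<1$. Hence (1.4) becomes

$$P(\lambda)=w,\qquad \operatorname{Re}\lambda\ge c,\qquad w_+=w\lambda^{-m}.\tag{2.1}$$

In particular, $z_+$ exists and is nonzero. Write

$$\lambda=c\Big(1+\frac{\xi}{b}\Big),\qquad \xi=p+iq,\quad p\ge0,\qquad W=\frac{2w}{c}=1+\xi^2,$$

and introduce the angles

$$\varphi=|\operatorname{Arg}w|,\qquad\theta=|\operatorname{Arg}\lambda|,\qquad\psi=m\theta.$$

Since (2.1) commutes with conjugation, we assume $q\ge0$ whenever we examine a single step. Then

$$\tan\theta=\frac{q}{b+p},\qquad w_+=|w|\,|\lambda|^{-m}e^{i(\varphi-\psi)}.\tag{2.2}$$

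**Lemma 3.** *Let $m\ge4$.*

*(a) If $\operatorname{Re}w\le0$, then $|\lambda|^{-m}\le e/c$. If moreover $|W|\ge4$, then $|\lambda|^{-m}\le e$.*

*(b) If $|w|\le2$, then $|W|\le6$ and $\psi\le\pi$.*

*Proof.* (a) We have $|\xi|^2=|W-1|\ge\max\{1,|W|\}$ and

$$|\lambda|^2\ge c^2\Big(1+\frac{|\xi|^2}{b^2}\Big)=1-\frac2m+\frac{(m-2)(|\xi|^2-1)}{m(m-1)^2}.$$

With $t=1/(m-1)$,

$$\log\Big[c\Big(1-\frac2m\Big)^{-m/2}\Big]=1+\frac1{2t}\int_0^t\log(1-\tau^2)\,d\tau\le1 .$$

This gives the first bound. If $|W|\ge4$, then $|\lambda|^2\ge1-2/m+2/m^2\ge e^{-2/m}$, which gives the second.

(b) We have $|W|\le4/c\le6$ and $\tan^2\theta\le(1+4/c)/b^2$. The last quotient equals $7/8$ for $m=4$ and $19/45$ for $m=5$, and it is at most $9/m^2$ for $m\ge6$. In each case it is less than $\tan^2(\pi/m)$. ⊠

The only assumption of our local result is:

- $(\mathcal H)$ $f$ is holomorphic near $x^*\in\mathbb C$ and has a zero of finite multiplicity $m\geq1$ at $x^*$.

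We call the method *$K$-stable at $x^*$* if for every $\varepsilon>0$ there is $\delta>0$ such that, whenever $|x_0-x^*|\le\delta$ and (1.5) holds, the method for $f(x)=y$ converges from $x_0$ and its orbits stay within distance $\varepsilon$ of $x^*$. The radius $\delta$ does not depend on $y$.

## 3. Convergence analysis

We prove three theorems.

**Theorem 4.** *Assume $(\mathcal H)$.*

*(a) For every $m$, the method (1.4) is $2$-stable at $x^*$.*

*(b) If $m\le18$, it is $K$-stable at $x^*$ for every $K>0$.*

*(c) If $m\ge19$, it is not $K$-stable at $x^*$ for any $K\ge28$. For every sufficiently small $y\ne0$, it has a cycle of period $m$ whose points satisfy $|y|\le28|f(x)|$ and tend to $x^*$ as $y\to0$.*

**Theorem 5.** *Apply (1.4) to the equation $z^m=1$.*

*(a) For every $m\geq1$, the method converges from every $z_0$ with $|z_0|^m\ge1/2$.*

*(b) It converges from every $z_0\ne0$ if and only if $m\le18$.*

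If all coefficients may vary, and not only the constant term, the threshold drops from $18$ to $3$.

**Theorem 6.** *Let $y=0$.*

*(a) Let $f$ be a complex cubic polynomial, and let $x_0$ have a successor. Then the method (1.4) converges from $x_0$, and $|f(x_{k+2})|\le\frac45|f(x_k)|$ for all $k\ge1$.*

*(b) For each $d\ge4$ there is a polynomial of degree $d$ for which the only sequence satisfying (1.2), with $G=\{0\}$ and $x_0=1$, is $x_k=(-1)^k$.*

Theorem 5 is obtained by sorting the steps according to their rotation angle $\psi$.

**Proposition 7.** *Let $m\ge4$. An orbit for $z^m=1$ that contains a step with $\psi\le\pi$ converges to a root.*

**Proposition 8.** *Let $4\le m\le18$. Every orbit for $z^m=1$ with $z_0\ne0$ contains a step with $\psi\le\pi$.*

**Proof of Proposition 7.** We show that the orbit is trapped in the half-disc

$$\mathcal D=\{w:\ |w|\le2,\ \operatorname{Re}w\ge0\},$$

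and that the residual contracts there. Note that $\operatorname{Re}w\ge0$ is equivalent to $q^2\le1+p^2$.

*Step 1. If $\operatorname{Re}w\ge0$, then $|w_+|\le2$.*

The quantity $|W|^2=(1+p^2-q^2)^2+4p^2q^2$ is convex in $q^2\in[0,1+p^2]$. Its values at the endpoints give $|W|\le1+2p^2$. With $\lambda_0=\operatorname{Re}\lambda=c(1+p/b)$, we get

$$|w_+|\le\frac{c\,(1+2p^2)}{2\lambda_0^m}.$$

If $\lambda_0\ge1$, the binomial formula gives $\lambda_0^m\ge P(\lambda_0)=\frac c2(1+p^2)$, and the claim follows.

If $\lambda_0\le1$, then $p\le m/b\le\sqrt2$, so

$$\Big(1+\frac pb\Big)^m\ge1+\frac mb\,p+\frac{p^2}{2c}\ge1+\Big(1+\frac1{2c}\Big)p^2 .$$

Therefore

$$|w_+|\le\frac{c^{1-m}}2\cdot\frac{1+2p^2}{1+(1+\frac1{2c})p^2}.$$

For $m=4$ this is at most $\frac{27}{16}\cdot\frac{10}9<2$. For $m\ge5$ it is at most $\frac{128}{81}\cdot\frac54<2$, because $c^{1-m}$ decreases with $m$.

*Step 2. If $\operatorname{Re}w\ge0$ and $|W|\le17$, then $\operatorname{Re}w_+\ge0$.*

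By (2.2), it suffices to show that $\psi\le\varphi+\pi/2$. We use the bound $\psi\le mq/(b+p)$.

Suppose first that $p\le m-b$. The inequality $m\sqrt{1+p^2}\le\frac\pi2(b+p)$ holds at $p=0$, since $m/b\le\sqrt2$. It holds at $p=m-b$, since $m-b=2/(1+b/m)<1.18$. By convexity it holds in between, so $\psi\le\pi/2$.

Suppose now that $p\ge m-b$. Then $\psi\le q$. Since $0\le\varphi\le\pi/2$,

$$q^2=\frac{|W-1|-\operatorname{Re}(W-1)}2\le1+|W|\sin^2\frac\varphi2\le1+\frac{17\varphi}{\pi}\le\Big(\varphi+\frac\pi2\Big)^2 .$$

The last inequality holds because $(17/\pi-\pi)^2<\pi^2-4$.

*Step 3. If $\operatorname{Re}w<0$ and $\psi\le\pi$, then either $\operatorname{Re}w_+\ge0$, or $|w_+|\le2$ and $\pi/2<\varphi_+<\varphi-1$.*

We have $\varphi-\psi>-\pi/2$. So if $\operatorname{Re}w_+<0$, then $\varphi_+=\varphi-\psi>\pi/2$. In that case $\psi<\pi/2$ and $-\operatorname{Re}W\ge|W|\sin\psi$.

Maximizing over $p$ and using $\cos2\theta\ge\cos(\pi/m)\ge1-2/m$, we obtain

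$$q^2-p^2=(b+p)^2\tan^2\theta-p^2\le\frac{b^2\sin^2\theta}{\cos2\theta}\le\psi^2 .$$

Thus $0<-\operatorname{Re}W\le\psi^2-1$, and in particular $\psi>1$. On $[0,\pi/2]$, convexity gives $\psi^2-1\le(\pi^2/4-1)\sin\psi$. Hence $|W|\le\pi^2/4-1$, and Lemma 3(a) yields

$$|w_+|\le\frac e2\Big(\frac{\pi^2}4-1\Big)=1.994\ldots<2 .$$

*Step 4. The orbit enters $\mathcal D$ and stays there.*

By Steps 1 and 3, a step with $\psi\le\pi$ leads within two steps to a point with $|w|\le2$.

Suppose that this point has $\operatorname{Re}w<0$. Then $\psi\le\pi$ and $|W|\le6$ by Lemma 3(b). Applying Lemma 3(a) separately for $|W|\le4$ and for $4\le|W|\le6$, we get $|W_+|\le6e<17$. The second alternative of Step 3 cannot occur twice in succession, since $\pi-2<\pi/2$.

In all cases, the orbit therefore reaches a point with $\operatorname{Re}w\ge0$ and $|W|\le17$. By Steps 1 and 2, all later points lie in $\mathcal D$.

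*Step 5. If $w\in\mathcal D$, then $|z_+^m-1|\le0.9\,|z^m-1|$.*

Put $v=(m-1)(\lambda-c)=b\xi/m$ and $a=\operatorname{Re}v\ge0$. Then $(\operatorname{Im}v)^2\le1+a^2$ and

$$|v|^2=\frac{2(m-1)}m\,\Big|w-\frac c2\Big|\le\sqrt{17}.$$

For $t=|v-1|$, it follows that

$$t^2\le\min\{2a^2-2a+2,\ \sqrt{17}+1-2a\}.$$

The first bound for $a\le5/4$ and the second for $a\ge5/4$ give $t\le5/3$.

Since $\lambda-1=(v-1)/(m-1)$ and $|v+1|\ge t$, we have

$$|\lambda^m-w|=\Big|\sum_{j\ge3}\binom mj(\lambda-1)^j\Big|\le\frac m{m-1}\sum_{j\ge3}\frac{t^j}{j!},$$

$$|1-w|=\frac{m\,|v^2-1|}{2(m-1)}\ge\frac{m\,t^2}{2(m-1)}.$$

Now $z_+^m-1=z^m(\lambda^m-w)$ and $z^m-1=z^m(1-w)$. So the residual is multiplied by at most

$$2\sum_{j\ge3}\frac{(5/3)^{j-2}}{j!}=0.892\ldots$$

By Steps 4 and 5, $z_k^m\to1$. Lemma 2 then shows that $(z_k)$ converges to a root. ⊠

**Proof of Proposition 8.** Let $\kappa=\cot(\pi/9)=2.747\ldots$ and define

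$$L(w)=|\operatorname{Arg}w|+\kappa\log|w|.$$

Consider a step with $\psi>\pi$. By Lemma 3(b), $|w|>2$, so $L(w)>0$. It is enough to show that each such step lowers $L$ by a fixed positive amount.

By (2.2), $|\operatorname{Arg}w_+|\le\psi-\varphi$. Hence

$$L(w)-L(w_+)\ge u(\lambda):=2\varphi-m\theta+\kappa m\log|\lambda|,\tag{3.1}$$

where $\varphi=\arg P(\lambda)\in[0,\pi]$.

We claim that $u$ increases with $|\lambda|$ on the ray $\arg\lambda=\theta$, $\operatorname{Re}\lambda\ge c$. The zeros $\mu_\pm=c(1\pm i/b)$ of $P$ have arguments $\pm\theta_0$, where $m\theta_0\le m/b<\pi/2$. The angles $\beta_\pm=\theta\mp\theta_0$ lie in $(0,\pi)$, with $\beta_+>\pi/(2m)$ and $\beta_->\pi/m$. Moreover,

$$\Big|\operatorname{Im}\frac{\lambda}{\lambda-\mu_\pm}\Big|=\frac{|\lambda||\mu_\pm|\sin\beta_\pm}{|\lambda-\mu_\pm|^2}\le\frac{\sin\beta_\pm}{2-2\cos\beta_\pm}\le\frac1{\beta_\pm}.$$

Along the ray we therefore have

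$$\Big|\frac{\partial\varphi}{\partial\log|\lambda|}\Big|=\Big|\operatorname{Im}\frac{\lambda P'(\lambda)}{P(\lambda)}\Big|\le\frac{3m}\pi<m .$$

Since $\kappa>2$, the claim follows.

At the initial point of the ray, $|\lambda|=c/\cos\theta$. There $P(\lambda)<0$, because $\theta>\theta_0$, so $\varphi=\pi$. Consequently

$$u(\lambda)\ge2\pi-m\theta+\kappa m\log\frac c{\cos\theta}.$$

The right side is convex in $\theta$, with its minimum at $\theta=\pi/9$. Thus

$$u(\lambda)\ge\varepsilon_m:=2\pi-\frac{m\pi}9+\kappa m\log\frac{m-2}{(m-1)\cos(\pi/9)}.\tag{3.2}$$

As a function of the real variable $m$, $\varepsilon_m$ has second derivative

$$\frac{\kappa(4-3m)}{(m-1)^2(m-2)^2}<0 .$$

Also $\varepsilon_4=1.11\ldots>0$, and $\varepsilon_{18}>0$ because

$$\cos\frac\pi9=0.9396\ldots<0.9411\ldots=\frac{16}{17}.$$

By concavity, $\varepsilon_m>0$ for $4\le m\le18$. ⊠

**Proof of Theorem 6.** (a) We may assume that $f$ is monic and that $f(x_0)\ne0$. Suppose that $f(x_k)\neq0$ and that the step $h_k=x_{k+1}-x_k$ exists. Put $F_k=f(x_k)/h_k^3$. Since $h_k$ is a shortest step,

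$$h_k^{-3}f(x_k+h_kt)=F_k(1-t)(1-\beta t)+t^3\qquad\text{with }|\beta|\le1 .$$

In particular, $f(x_{k+1})=h_k^3\neq0$. Setting $t=1+s$, the next model becomes

$$1+\big(3-F_k(1-\beta)\big)s+(3+F_k\beta)s^2=(1-\alpha s)(1-\alpha's).$$

Comparing coefficients gives $F_k\beta=\alpha\alpha'-3$ and $F_k=\alpha+\alpha'+\alpha\alpha'$. With $r_k=\max\{|\alpha|,|\alpha'|\}$, it follows that

$$3-r_k^2\le|F_k|\le2r_k+r_k^2 .\tag{3.3}$$

Hence $r_k\ge(\sqrt7-1)/2>0.82$. So the next step exists, $|h_{k+1}|=|h_k|/r_k$, and $|F_{k+1}|=r_k^3$.

If $r_k\ge1.32$, then $r_kr_{k+1}>1.08$. Otherwise, (3.3) gives

$$(r_kr_{k+1})^2\ge r_k^2(3-r_k^3)\ge1.21,$$

since $r^2(3-r^3)$ attains its minimum on $[0.82,1.32]$ at an endpoint. In both cases $|h_{k+2}|\le|h_k|/1.08$. The steps are thus summable and $f(x_k)\to0$. The stated estimate follows from $1.08^3>5/4$.

(b) Take $x^4-10x^2-7$ for $d=4$, and $x^5-2x^3+17x$ for $d=5$. For $d\ge6$, add $x^{d-6}(x^2-1)^3$ to the quartic. In each case $A(u,1)$ is a nonzero multiple of $(u+1)^2$, and $A(u,-1)$ is a nonzero multiple of $(u-1)^2$. ⊠

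**Proof of Theorem 5.** For $m\le2$ the model is exact, and the case $m=3$ follows from Theorem 6. For $m\ge4$, part (a) follows from Lemma 3(b) and Proposition 7. Propositions 7 and 8 give convergence from every $z_0\ne0$ when $4\le m\le18$.

Let $m\ge19$ and $\zeta=e^{2\pi i/m}$. Since $m^2/(m-1)>20>2\pi^2$,

$$1-\cos\frac{2\pi}m<\frac{2\pi^2}{m^2}<\frac1{m-1}.$$

So $\operatorname{Re}\zeta>c$, and in particular $P(\zeta)\ne0$. Choose $z_0$ with $z_0^{-m}=P(\zeta)$. By (2.1), its only successor is $\zeta z_0$, which has the same value of $w$. The orbit is therefore the cycle

$$z_k=\zeta^kz_0,\tag{3.4}$$

which does not converge. ⊠

**Proof of Theorem 4.** We may assume that $x^*=0$ and $f(x)=x^m(1+O(x))$. If $y=\rho^m\ne0$, the substitution $x=\rho z$ turns orbits for $f(x)=y$ into orbits for $g_\rho(z)=0$, where

$$g_\rho(z)=\rho^{-m}f(\rho z)-1 .$$

As $\rho\to0$, $g_\rho$ tends to $z^m-1$ locally uniformly.

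*Parts (a) and (b).* For $x\ne0$, a successor has the form $x_+=x(1+s)$, where $s$ is a root of least modulus of

$$\frac{f(x)-y}{x^m}+\frac{f'(x)}{x^{m-1}}\,s+\frac{f''(x)}{2x^{m-2}}\,s^2 .$$

As $x\to0$ and $y/x^m\to0$, this polynomial tends to $1+ms+\binom m2s^2$. By Lemma 1, $|x_+/x|$ then tends to $\sqrt{1-2/m}$ if $m\ge2$, and to $0$ if $m=1$.

We can thus choose $\eta>0$ and $\gamma<1$ such that $0<|x|\le\eta$ and $|y|\le\eta|x|^m$ imply

$$|x_+|\le\gamma|x|,\qquad\text{and also }\ |y|\le2|x_+|^m\ \text{ if }m\ge3.\tag{3.5}$$

This settles the case $y=0$. If $y\ne0$ and $|x_0|\le\eta$, the moduli $|x_k|$ decrease until the first index $j$ with $|y|>\eta|x_j|^m$. The point $z=x_j/\rho$ satisfies $|z|^m<1/\eta$. For $m\ge3$ it is also bounded away from zero:

- if $j\ge1$, then $|z|^m\ge1/2$ by (3.5);
- if $j=0$, then $|z|^m\ge(1-O(|x_0|))/K$ by (1.5).

Suppose that $K$-stability fails, where $K=2$ or $m\le18$. For some $\varepsilon>0$, there are then orbits violating the definition whose starting points tend to $0$. Their parameters $\rho_n\ne0$ tend to $0$ by (1.5).

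Rescale each of these orbits and restart it at its index $j$. Along a subsequence, the new starting points converge to a point $z_0$. By the bounds above and Theorem 5, the method for $z^m=1$ converges from $z_0$. For $m\le2$ this includes $z_0=0$, since the model is exact.

By Lemma 1 and a diagonal argument, there is a further subsequence along which each iterate eventually exists and converges, and the limits form an orbit for $z^m=1$. This orbit converges to a root of unity. At some fixed index, it therefore enters the interior of the disc $U'$ of Lemma 2.

For large $n$, the orbit for $g_{\rho_n}$ enters $U'$ at the same index. It then converges to a zero of $g_{\rho_n}$, and it stays in a bounded set independent of $n$. So the original orbit converges to a solution, and it stays within $O(|\rho_n|)$ of $0$ from index $j$ on. This is a contradiction.

*Part (c).* At each point of the cycle (3.4), the nearest root of the model is unique and simple. Near the cycle, successors for $z^m-1$ and for $g_\rho$, with $\rho$ small, are therefore given by holomorphic maps $\Phi$ and $\Phi_\rho$, and $\Phi_\rho\to\Phi$ uniformly.

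Differentiating $z^mP(\Phi(z)/z)=1$, we find on the cycle

$$\Phi'=-\frac{(m-2)(\zeta-1)^2}{2(\zeta-c)}.$$

Since $(m-2)|\zeta-1|>5$, we have

$$|\zeta-c|\le|\zeta-1|+\frac1{m-1}<1.2\,|\zeta-1|,$$

and so $|\Phi'|>2$. Thus $z_0$ is a simple zero of $\Phi^{\circ m}(z)-z$. By Hurwitz's theorem, $\Phi_\rho$ has a nearby cycle of period $m$ for all small $\rho$.

On the corresponding cycle for $f(x)=y$, the ratio $|y|/|f(x)|$ tends to

$$|P(\zeta)|\le1+2\pi+2\pi^2<28 .$$

This proves (c). ⊠

**Remark 9.** In Theorem 4(a) and (b), the limit is a simple solution when $y\ne0$ is small, so the convergence is eventually cubic by Lemma 2. For $y=0$ and $m\ge3$ it is only linear, with asymptotic ratio $\sqrt{1-2/m}$. For $m\ge19$, Theorem 5 confines the bad starting points to the disc $|z|^m<1/2$, but we have not determined whether they form a null set. The positive results above concern one complex equation, and we make no claim for systems or for $G\ne\{0\}$.
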